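# The Rate–Memory–Latency Region of Symmetric Degraded Broadcast Channels with Uncoded Cache Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cache-aided delivery with online decoding is studied over a finite-alphabet, state-symmetric broadcast channel that is degraded in each state. The state-adaptive coded caching scheme of Saeedi Bidokhti, Wigger, Yener, and El Gamal has decoding latency factor $1/2$ on such channels. We propose a *layered* scheme and show that it achieves the entire rate–memory–latency region when placement is uncoded and there are at least as many files as receivers. Under these assumptions, the optimal latency factor is below $1/2$ at every rate except possibly the largest, where it lies between $\sqrt2-1$ and $1/2$. Both endpoints occur. On some channels, rate and latency improve simultaneously. For coded placement we prove approximate converses.

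## I. Introduction

Coded caching [1] uses receiver memories to serve different demands with one transmission. On a noiseless link, its rate–memory tradeoff is known exactly for uncoded placement [2], [3], and within a factor of about two in general [4]. Joint cache-channel coding and superposition coding have been studied on static degraded broadcast channels (BCs) [5]–[7], and time-varying channels are treated in [8], [9]. These works concern rates or the time to complete delivery. Delay-sensitive and asynchronous requests are considered in [10], [11] for a noiseless link.

The closest work is that of Saeedi Bidokhti, Wigger, Yener, and El Gamal [12]. They consider state-symmetric degraded BCs and introduce the *decoding latency factor*, the average decoding time of a delivered bit divided by the blocklength. Their scheme fixes a parameter $t$ and serves the $t+1$ strongest receivers of each block with a variant of Tuncel coding [5], [13]. Their main theorem achieves the envelope of the resulting $K$ rate–memory pairs with latency factor $1/2$. It has no accompanying converse.

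We determine the optimal tradeoff between all three quantities in this model, for uncoded placement and at least $K$ files. Our scheme superposes the codes of [12] for all values of $t$. The allocation among these layers depends on the state, which can increase the rate. It also depends on time, so that memory is spent on speeding up the early part of the delivery. The region is described by one single-letter convex function $\mu(v)$, the memory cost of delivering at speed $v$. The description covers the number of decoded bits at all times simultaneously.

The converse allows arbitrary delivery codes. It sorts channel outputs and library bits by how many receivers obtain them, an idea used for symmetric multicast networks by Tian [14] and by Salimi, Liu, and Cui [15]. Here it yields one set of auxiliary variables that is valid for every decoding time, from which we extract a schedule for our scheme. With a discrete Brascamp–Lieb inequality [16], the same argument shows that linear placement saves at most a fraction $1/K+1/D$ of a library of $D$ files. For arbitrary placement and $D\ge K(K+1)/2$, we obtain a constant-factor converse using a lemma of [4].

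## II. Problem Definition

We use the model of [12]. A memoryless BC has receivers $\mathcal K=\{1,\dots,K\}$, $K\ge2$, finite alphabets, and transition laws $p_{Y_k|X,S}$. Its state is constant on each of $B$ blocks of length $T_s$ and i.i.d. across blocks with law $p_S$. All terminals learn the state causally. The blocklength is $n=BT_s$. We let $B\to\infty$, while $T_s$ may be fixed or may grow.

The BC is *state-symmetric*: for every permutation $\nu$ of $\mathcal K$, there is a permutation $\pi_\nu$ of the states with
$$p_S(s)=p_S(\pi_\nu(s)),\qquad p_{Y_k|X,S}(y|x,s)=p_{Y_{\nu(k)}|X,S}(y|x,\pi_\nu(s)).\tag{1}$$
It is also stochastically degraded in each state. For each $s$, fix an ordering $\sigma_s(1),\dots,\sigma_s(K)$ from strongest to weakest receiver. Receiver $\sigma_s(r)$ has *rank* $r$, and its output is denoted by $Z_r$.

The library consists of independent files $W_1,\dots,W_D$, each of $nR$ uniform bits. Before demands and states are known, receiver $k$ stores a function $V_k$ of the library of at most $nM$ bits. Placement is *uncoded* if each $V_k$ is a set of library bits, and *linear* if each $V_k$ is an $\mathbb F_2$-linear function. Throughout,
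$$m:=M/D<R.$$
The demands $\mathbf d=(d_1,\dots,d_K)$ are then announced. The input $X_i$ is an arbitrary function of $\mathbf d$, the library, and $S^i$.

Decoding is online. At time zero and after each block, receiver $k$ may irrevocably release estimates of further bits of $W_{d_k}$. Their positions and values may depend on everything it knows. Let $N_k(i)$ be the number of bits released by time $i$, with $N_k(n)=nR$. Let $P_e$ be the probability that some released bit is wrong, maximized over $\mathbf d$. The decoding latency factor is
$$\bar\rho:=\limsup_{n\to\infty}\ \max_{\mathbf d}\ \frac{1}{Kn^2(R-m)}\sum_{k=1}^K\sum_{i=0}^{n-1}\mathbb E\big[nR-N_k(i)\big].\tag{2}$$
The inner sum is the expected total of the release times. This is the measure of [12], where cached bits incur no delay.

**Definition 1.** Consider sequences of codes whose cache and message rates tend to $M$ and $R$, with $P_e\to0$. A triple $(M,R,\rho)$ is *achievable* if some such sequence has $\bar\rho\le\rho$. A *decoding curve* $e:[0,1]\to[0,R]$ is *achievable at* $(M,R)$ if some such sequence satisfies
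$$\liminf_{n\to\infty}\ \min_{\mathbf d}\ \frac1{Kn}\sum_k\mathbb E N_k(\lfloor\theta n\rfloor)\ge e(\theta)\qquad\text{for all }\theta\in[0,1].$$

## III. Layered State-Adaptive Coded Caching

We first define the layer rates. Let $U_0=X$ and let $U_K$ be constant. Consider finite auxiliary variables such that, given $S$,
$$U_{K-1}\to\cdots\to U_1\to X\to(Z_1,\dots,Z_K)$$
is a Markov chain. For $t=0,\dots,K-1$, put
$$g_t:=\frac1K\sum_{r=1}^{t+1}I(U_t;Z_r|U_{t+1},S),\qquad \kappa_t:=\frac{t}{K-t}.\tag{3}$$
Let $\mathcal R$ be the set of vectors $\mathbf c$ with $0\le c_t\le g_t$ for all $t$, for some such choice of variables.

Conditioning all terms in (3) on a further variable $Q$, with the chain holding given $(Q,S)$ and the channel law unchanged, still gives a vector in $\mathcal R$. Indeed, appending $Q$ to $U_1,\dots,U_{K-1}$ reproduces the terms with $t<K-1$ and can only increase the last one. In particular, $\mathcal R$ is convex.

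It is also compact. We may let $U_t$ contain $U_{t+1}$ for $t\ge1$. For each state and each value of $U_{t+1}$, Carathéodory's theorem leaves at most $|\mathcal X|+K$ values of $U_t$ while preserving the conditional law of $X$ and all of $g_0,\dots,g_{K-1}$.

Define the *memory cost* of speed $v\ge0$ by
$$\mu(v):=\min\Big\{\sum_t\kappa_tc_t:\ \mathbf c\in\mathcal R,\ \sum_tc_t=v\Big\}.\tag{4}$$
It is finite on an interval $[0,v_{\max}]$ and is set to $+\infty$ beyond. It is convex, nondecreasing, and lower semicontinuous, hence continuous on $[0,v_{\max}]$, and $\mu(0)=0$.

A *schedule* for $(m,R)$ is a nonincreasing function $v:[0,1]\to[0,v_{\max}]$ with
$$\int_0^1v(u)\,du=R-m,\qquad \int_0^1\mu(v(u))\,du\le m.\tag{5}$$
The set of schedules is denoted by $\mathcal P(m,R)$.

Fix a schedule, an integer $F$, and $\epsilon\in(0,1)$. Divide time into $F$ equal frames. Let $v_f$ be the mean of $v$ on frame $f$. Choose $\mathbf c^{(f)}$ attaining $\mu(v_f)$, together with auxiliary variables for which $c^{(f)}_t\le g_t^{(f)}$. By Jensen's inequality, the averages $\bar c_t=\frac1F\sum_fc_t^{(f)}$ satisfy
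$$\sum_t\bar c_t=R-m,\qquad \sum_t\kappa_t\bar c_t\le m.$$
We ignore rounding to whole bits and blocks. It affects $o(n)$ bits, which can be stored in every cache.

*Placement Phase:* We use subset placement [1] with all subset sizes. For each $\mathcal T\subsetneq\mathcal K$ of size $t$, put
$$(1-\epsilon)n\bar c_t\Big/\binom{K-1}{t}$$
bits of $W_d$ into a queue $Q_{d,\mathcal T}$. These disjoint queues hold $(1-\epsilon)n\sum_t(1+\kappa_t)\bar c_t\le nR$ bits. The remaining bits form $Q_{d,\mathcal K}$.

Receiver $k$ stores all queues with $k\in\mathcal T$. It misses $(1-\epsilon)n(R-m)$ bits of each file, so its cache rate is $M+\epsilon D(R-m)$.

*Delivery Phase:* Divide each frame into $K!$ equal subframes indexed by the permutations $\nu$. For each $(f,\nu,s)$, one codeword of length
$$(1-\epsilon/2)\frac{np_S(s)}{F\,K!}$$
is sent on those channel uses of the subframe whose state is $\pi_\nu(s)$. By (1), receiver $k_r:=\nu(\sigma_s(r))$ observes it through the rank-$r$ channel of state $s$.

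For $0\le t<K$ and $1\le r\le t+1$, let $w_{t,r}$ be the next
$$(1-\epsilon)\frac{np_S(s)}{F\,K!}\cdot\frac{c_t^{(f)}}{g_t^{(f)}}\,I(U_t;Z_r|U_{t+1},S=s)\tag{6}$$
bits of $Q_{d_{k_r},\{k_1,\dots,k_{t+1}\}\setminus\{k_r\}}$, where $0/0=0$. As in [12], let $w_t$ be the XOR of $w_{t,1},\dots,w_{t,t+1}$ after zero-padding. Send $(w_{K-1},\dots,w_0)$ with a random superposition code whose layer $t$ is drawn according to $p_{U_t|U_{t+1},S=s}$.

At the end of the frame, receiver $k_r$ decodes layers $K-1,\dots,r-1$ in this order. In layer $t$ it has cached every $w_{t,r'}$ with $r'\ne r$. It therefore searches only over $w_{t,r}$, and then knows all of $w_t$.

*Performance Analysis:* By the law of large numbers, the probability that some subframe has too few channel uses in some state tends to zero. The strings $w_{t,r}$ in one codeword come from queues with different sets $\mathcal T$, so they are independent and uniform for every demand. Each nonempty string has rate strictly below the mutual information in (6). The packing lemma [17], applied to finitely many codes and layers, gives $P_e\to0$.

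Fix $s$, $r\le t+1$, and a pair $(k,\mathcal T)$ with $|\mathcal T|=t$ and $k\notin\mathcal T$. The fraction of permutations for which $k_r=k$ and $\{k_1,\dots,k_{t+1}\}=\mathcal T\cup\{k\}$ is $1/\big(K\binom{K-1}t\big)$. Summing (6), frame $f$ delivers
$$(1-\epsilon)\frac{n c_t^{(f)}}{F\binom{K-1}t}$$
bits of $Q_{d_k,\mathcal T}$ to receiver $k$. Each receiver has its own pointer in each queue. Thus all missing bits are delivered, and after frame $f$ each receiver has
$$nR-(1-\epsilon)n\int_{f/F}^1v\ \ge\ n\Big(m+\int_0^{f/F}v\Big)$$
bits of its file. Let $F\to\infty$ and $\epsilon\to0$ sufficiently slowly, and use $\int_0^1\int_\theta^1v(u)\,du\,d\theta=\int_0^1uv(u)\,du$. This gives the following theorem.

**Theorem 1.** *For every $D$ and every $v\in\mathcal P(m,R)$, uncoded placement achieves at $(M,R)$ the decoding curve $m+\int_0^\theta v$ and the latency factor $\frac1{R-m}\int_0^1uv(u)\,du$.*

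**Remark 1.** For $0\le w\le K$, define
$$\gamma(w):=\frac1K\max_{p_{X|S}}\int_0^wI(X;Z_{\lceil z\rceil}|S)\,dz.$$
Then $\gamma$ is nondecreasing, and $\gamma(w)/w$ is nonincreasing by degradedness. Taking $U_0=\dots=U_t=X$ and the other auxiliaries constant gives
$$\mu(v)\le\kappa_tv\qquad\text{for }v\le\gamma(t+1).\tag{7}$$
The corner points of [12, Theorem 1] are $R_t=(1+\kappa_t)\gamma(t+1)$ and $M_t=D\kappa_t\gamma(t+1)$. That theorem follows from (7), the convexity of $\mu$, and constant schedules.

## IV. Converse for Uncoded and Linear Placement

Each receiver's error probability and release times depend only on its marginal channel. We may therefore make the channel physically degraded in every state. In the converse arguments, $Z_r$ denotes the tuple of outputs of rank $r$ and weaker, and $Y_{k,j}=Z_{r,j}$ when $k$ has rank $r$ at time $j$. This leaves (3) unchanged and makes $Z_{r+1}$ a function of $Z_r$. Let $Z_{K+1}$ be constant.

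We draw $\mathbf d$ at random, with a law specified below, and put $\bar N(i)=\frac1K\sum_k\mathbb EN_k(i)$. If receiver $k$ makes no error, its observations at time $i$ confine $W_{d_k}$ to a set of size $2^{nR-N_k(i)}$. Conditioning on its error indicator, as in Fano's inequality, gives
$$\bar N(i)\le\frac1K\sum_kI(W_{d_k};V_k,Y_k^i|\mathbf d,S^n)+1+nRP_e.\tag{8}$$

In the rest of this section, placement is linear. This includes uncoded placement.

### A. Sorting the Library

We identify a subspace of linear forms in the library bits with the random variable given by their values. Its entropy equals its dimension. Fix $\mathbf d$ and put
$$E_k:=V_k+W_{d_k},\qquad \psi_t(A):=\sum_k\dim(E_k\cap A)-t\dim A.$$
The function $\psi_t$ is supermodular on the lattice of subspaces. Its maximizers are therefore closed under intersection. Let $A_t$ be the smallest one. These spaces are terms of the Harder–Narasimhan filtration of $(E_k)$.

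We use a standard comparison argument. Suppose $\psi,\psi'$ are supermodular with smallest maximizers $A,A'$, and $\psi'-\psi$ is nondecreasing. Then
$$\psi(A)-\psi(A\cap A')\le\psi'(A)-\psi'(A\cap A')\le\psi'(A+A')-\psi'(A')\le0,$$
so $A\subseteq A'$. In particular,
$$0=A_K\subseteq A_{K-1}\subseteq\dots\subseteq A_0=\textstyle\sum_kE_k.$$

For uncoded placement, $A_t$ is spanned by the bits that belong to more than $t$ of the $E_k$. This span is clearly the smallest maximizer among coordinate subspaces. Replacing any subspace by the span of its leading coordinates in echelon form preserves its dimension and does not decrease any $\dim(E_k\cap A)$. Hence this span is a maximizer of least dimension among all subspaces.

The next lemma is a case of the Brascamp–Lieb inequality for finite abelian groups [16]. We include a proof by the known doubling method, as used for Gaussian extremality in [18].

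**Lemma 1.** *For $0\le t<K$ and any finite random variable $O$,*
$$\sum_kI(E_k\cap A_t;O|A_{t+1})\le(t+1)\,I(A_t;O|A_{t+1}).$$

*Proof.* Let $\Xi$ be the space of linear functionals on $A_t$ that vanish on $A_{t+1}$. Let $L_k$ denote restriction to $E_k\cap A_t$. For a random $\xi\in\Xi$, put
$$\Psi(\xi)=(t+1)H(\xi)-\sum_kH(L_k\xi).$$
Among the maximizers of $\Psi$, choose one of largest entropy, and let $\xi'$ be an independent copy. We have
$$2H(\xi)=H(\xi+\xi')+H(\xi|\xi+\xi'),$$
$$2H(L_k\xi)\ge H(L_k(\xi+\xi'))+H(L_k\xi|\xi+\xi').$$
Hence $2\max\Psi\le\Psi(\xi+\xi')+\max\Psi$, so $\xi+\xi'$ is also a maximizer. Our choice forces $H(\xi+\xi')=H(\xi)$, which means that $\xi+\xi'$ is independent of $\xi'$. The law of $\xi$ is thus invariant under translation by differences of its support points, and is uniform on a coset of a subspace.

This subspace is the annihilator of some $A$ with $A_{t+1}\subseteq A\subseteq A_t$, and
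$$\Psi(\xi)=\psi_{t+1}(A)-\psi_{t+1}(A_t).$$
The right side is largest for $A=A_{t+1}$. So the uniform law on $\Xi$ maximizes $\Psi$.

Given the value of $A_{t+1}$, the value of $A_t$ is uniform on a translate of $\Xi$. Further conditioning on $O$ therefore cannot increase $\Psi$. Averaging and rearranging proves the lemma. ∎

### B. A Bound for Every Decoding Time

Condition on $(\mathbf d,S^n)$ and fix $i\le n$. For $0\le t\le K$, define
$$G_t:=(A_t,Z_{t+1}^i),\qquad h_t:=H(Z_{t+1}^i|A_t),$$
$$\Lambda_t:=\sum_k\big[H(E_k|A_t)-H(E_k,Y_k^i|G_t)\big].$$
Then $G_{t+1}$ is a function of $G_t$, and $\Lambda_0=0$.

Fix $t<K$. Let $J_k$ collect the symbols $Z_{t+1,j}$, $j\le i$, at the times when $k$ has rank at most $t+1$. The pair $(J_k,E_k\cap A_t)$ is a function both of $(E_k,Y_k^i)$ and of $G_t$. Consequently,
$$\begin{aligned}
H(E_k,Y_k^i|G_{t+1})-H(E_k,Y_k^i|G_t)&=I(E_k,Y_k^i;G_t|G_{t+1})\\
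&\ge H(J_k,E_k\cap A_t|G_{t+1})\\
&\ge H(J_k|G_{t+1})+H(E_k\cap A_t|A_{t+1},Z_{t+1}^i).
\end{aligned}$$
Counting dimensions gives $H(E_k|A_{t+1})-H(E_k|A_t)=H(E_k\cap A_t|A_{t+1})$. Thus
$$\begin{aligned}
\Lambda_{t+1}-\Lambda_t&\le\sum_kI(E_k\cap A_t;Z_{t+1}^i|A_{t+1})-\sum_kH(J_k|G_{t+1})\\
&\overset{(a)}\le(t+1)\big[I(A_t;Z_{t+1}^i|A_{t+1})-H(Z_{t+1}^i|G_{t+1})\big]\\
&\overset{(b)}=(t+1)(h_{t+1}-h_t).
\end{aligned}$$
Here $(a)$ uses Lemma 1 and Shearer's inequality, since each symbol $Z_{t+1,j}$ occurs in exactly $t+1$ of the $J_k$. Step $(b)$ holds because $Z_{t+2}^i$ is a function of $Z_{t+1}^i$. Summing these increments gives $\Lambda_{t+1}\le\sum_{r=1}^{t+1}(h_{t+1}-h_{r-1})$. It follows that
$$\begin{aligned}
\sum_kI(W_{d_k};Y_k^i|V_k,A_{t+1})&\le\sum_kI(E_k;Y_k^i,Z_{t+2}^i|A_{t+1})\\
&=\sum_kH(Y_k^i|G_{t+1})+\Lambda_{t+1}\\
&\le\sum_kH(Y_k^i|G_{t+1})+\sum_{r=1}^{t+1}(h_{t+1}-h_{r-1}).
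\end{aligned}\tag{9}$$

To obtain a single-letter bound, set
$$U_{0,j}:=X_j,\qquad U_{t,j}:=(A_t,Z_{t+1}^{j-1})\quad(1\le t\le K).$$
These variables form the Markov chain of Section III. The chain rule and memorylessness give
$$h_t=\sum_{j\le i}H(Z_{t+1,j}|U_{t,j})\quad(t\ge1),\qquad h_0\ge\sum_{j\le i}H(Z_{1,j}|U_{0,j}).$$
Outputs of rank at least $t+2$ are determined by $G_{t+1}$, so
$$\sum_kH(Y_k^i|G_{t+1})\le\sum_{j\le i}\sum_{r=1}^{t+1}H(Z_{r,j}|Z_{t+2,j},U_{t+1,j}).$$
Hence (9) is at most
$$\sum_{j\le i}\sum_{r=1}^{t+1}\big[H(Z_{r,j}|U_{t+1,j})-H(Z_{r,j}|U_{r-1,j})\big]
=\sum_{j\le i}\sum_{\tau=0}^{t}\sum_{r=1}^{\tau+1}I(U_{\tau,j};Z_{r,j}|U_{\tau+1,j}).$$

Now average over $Q=(\mathbf d,S^n)$ and put
$$c_\tau(j):=\frac1K\sum_{r=1}^{\tau+1}I(U_{\tau,j};Z_{r,j}|U_{\tau+1,j},Q),\qquad \Gamma_t(j):=\sum_{\tau\le t}c_\tau(j).$$
As noted after (3), $\mathbf c(j)\in\mathcal R$. We have shown that
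$$\frac1K\sum_kI(W_{d_k};Y_k^i|V_k,A_{t+1},Q)\le\sum_{j\le i}\Gamma_t(j).\tag{10}$$
The same vectors $\mathbf c(j)$ serve for all $i$ and $t$.

### C. The Memory Constraint

We treat two cases:

- **(U)** Placement is uncoded and $D\ge K$. Put $m^+=m$.
- **(L)** Placement is linear and $D$ is arbitrary. Put $m^+=m+R/K+R/D$.

In each case we choose a demand law and numbers $b_1,\dots,b_{K-1}\ge0$ such that, for all $0\le t<K$,
$$\frac1K\sum_kI(W_{d_k};V_k,A_{t+1}|\mathbf d)\le nm^++\sum_{\tau>t}b_\tau,\qquad \sum_\tau\kappa_\tau b_\tau\le nm^+.\tag{11}$$

*Case (U).* Let $\mathbf d$ be uniform over the vectors with distinct entries. Let $a_\tau$ be the average number of bits per file that are stored at exactly $\tau$ receivers. Then $\sum_\tau\tau a_\tau\le Knm$.

On average, $V_k$ contains at most $nm$ bits of $W_{d_k}$. Any other bit of $W_{d_k}$ that is stored at $\tau$ receivers lies in exactly $\tau+1$ of the spaces $E_1,\dots,E_K$. It therefore lies in $A_{t+1}$ exactly when $\tau>t$. Averaged over $k$ and $d_k$, the number of these bits is $b_\tau=(1-\tau/K)a_\tau$. Since $\kappa_\tau b_\tau=\tau a_\tau/K$, (11) follows.

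*Case (L).* Let the demands be independent and uniform. Let $A'$ be the smallest maximizer of $\psi_t(A)-\dim(E_k\cap A)$. It does not depend on $d_k$, and the comparison argument gives $A_{t+1}\subseteq A'\subseteq A_t$. Independence of the files gives $\sum_dI(W_d;V_k,A')\le\dim(V_k+A')$. Therefore
$$I(W_{d_k};V_k,A_{t+1}|\mathbf d)\le\frac1D\,\mathbb E\dim(E_k+A_t).\tag{12}$$

For $1\le\tau\le K$, put $\delta_\tau=\dim A_{\tau-1}-\dim A_\tau$. Optimality of $A_{\tau-1}$ and $A_\tau$ gives
$$(\tau-1)\delta_\tau\le\sum_k\big[\dim(E_k\cap A_{\tau-1})-\dim(E_k\cap A_\tau)\big]\le\tau\delta_\tau.$$
Summing the left inequalities yields
$$\sum_\tau\tau\delta_\tau\le\sum_k\dim E_k+\dim A_0\le Kn(M+R)+nDR=KDnm^+.$$
The right inequalities for $\tau\le t$ yield
$$\sum_k\dim(E_k+A_t)\le\sum_{\tau\le t}\tau\delta_\tau+K\dim A_t=\sum_\tau\tau\delta_\tau+\sum_{\tau>t}(K-\tau)\delta_\tau.$$
Together with (12), these prove (11) with $b_\tau=(K-\tau)\mathbb E\delta_\tau/(KD)$.

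### D. Extracting a Schedule

Define
$$\Phi_t(i):=\sum_{\tau>t}b_\tau+\sum_{j\le i}\Gamma_t(j),\qquad \Phi:=\min_{0\le t<K}\Phi_t,\qquad v_i:=\Phi(i)-\Phi(i-1).$$
Then $\Phi(0)=0$ and $0\le v_i\le\Gamma_{K-1}(i)$. Add $A_{t+1}$ to the observations in (8), apply (10) and (11), and minimize over $t$. This gives
$$\bar N(i)\le nm^++\sum_{j\le i}v_j+1+nRP_e\qquad(0\le i\le n).\tag{13}$$

It remains to bound the memory cost of these speeds. Reduce $\mathbf c(i)$ to total $v_i$ by removing rate from the highest layers first. The rate left in layers above $t$ is $(v_i-\Gamma_t(i))^+$. Hence
$$\mu(v_i)\le\sum_{t=0}^{K-2}(\kappa_{t+1}-\kappa_t)\,(v_i-\Gamma_t(i))^+.$$

For fixed $t$, the numbers $v_i-\Gamma_t(i)$ are the increments of
$$\Phi-\Phi_t=\min\Big\{\min_{\tau\ge t}(\Phi_\tau-\Phi_t),\ \min_{\tau\le t}(\Phi_\tau-\Phi_t)\Big\}.$$
The first inner minimum is nondecreasing in $i$, and the second is nonincreasing. So $\Phi-\Phi_t$ first rises and then falls. It starts at $-\sum_{\tau>t}b_\tau$ and never exceeds zero. Its positive increments therefore sum to at most $\sum_{\tau>t}b_\tau$, and
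$$\sum_{i=1}^n\mu(v_i)\le\sum_{t=0}^{K-2}(\kappa_{t+1}-\kappa_t)\sum_{\tau>t}b_\tau=\sum_\tau\kappa_\tau b_\tau\le nm^+.\tag{14}$$

Sorting the $v_i$ in decreasing order preserves (13) and (14). View the sorted sequence as a step function on $[0,1]$. Given codes with $P_e\to0$, Helly's selection theorem provides a subsequence along which these functions converge pointwise to a nonincreasing $v$. By bounded convergence, $\int\mu(v)\le m^+$, and along this subsequence
$$\limsup\frac1n\bar N(\lfloor\theta n\rfloor)\le m^++\int_0^\theta v\qquad\text{for all }\theta.\tag{15}$$

Suppose $m^+<R$. Taking $\theta=1$ shows $\int v\ge R-m^+$. Set $v$ to zero after its integral reaches $R-m^+$. This preserves (15), whose left side is at most $R$, and gives $v\in\mathcal P(m^+,R)$.

The average over demands lies between the minimum and the maximum over demands. Thus (15) bounds every decoding curve achieved by the codes, and Fatou's lemma applied to (2) gives
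$$(R-m)\bar\rho\ge\int_0^1uv(u)\,du.$$
Combining these bounds with Theorem 1 proves the following two results.

**Theorem 2 (exact region).** *Consider a finite-alphabet, state-symmetric BC that is degraded in each state. Let $D\ge K$ and let placement be uncoded.*

1. *The triple $(M,R,\rho)$ is achievable if and only if $\mathcal P(m,R)$ is nonempty and*
$$\rho\ \ge\ \rho^*(M,R):=\min_{v\in\mathcal P(m,R)}\frac1{R-m}\int_0^1uv(u)\,du.$$
2. *A decoding curve $e$ is achievable at $(M,R)$ if and only if some $v\in\mathcal P(m,R)$ satisfies $e(\theta)\le m+\int_0^\theta v$ for all $\theta$.*

The minimum is attained, again by Helly's theorem.

**Theorem 3 (linear placement).** *On the same channels, let $D$ be arbitrary and suppose $m^+:=m+R/K+R/D<R$. Every decoding curve achievable with linear placement at $(M,R)$ is achievable with uncoded placement at $(Dm^+,R)$. If linear placement achieves $(M,R,\rho)$, then uncoded placement achieves*
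$$\Big(Dm^+,\ R,\ \rho\,\frac{R-m}{R-m^+}\Big).$$

The last factor only reflects the normalization in (2). The total delay does not increase.

**Remark 2.** The converse conditions on $S^n$. Advance knowledge of the states during delivery therefore does not enlarge the region of Theorem 2.

**Remark 3.** Suppose a schedule satisfies $\int\mu(v)=m$ and each $v(u)$ maximizes $(\alpha-\beta u)v-\mu(v)$, for constants $\alpha$ and $\beta>0$. Then it attains $\rho^*$, as one sees by integrating the pointwise comparison with any other schedule.

## V. Comparison to Other Schemes

Assume $v_{\max}>0$. By Jensen's inequality, $\mathcal P(m,R)$ is nonempty exactly when
$$R\le C(m):=m+\max\{v:\mu(v)\le m\}.$$
Table I compares the schemes at their largest rates. Its last entry is proved below.

**Table I.** Largest rate and decoding latency factor.

| Scheme | Largest rate | Latency factor |
|---|---|---|
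| Ergodic coded caching [12] | Envelope of $(M_t,R_t)$, at most $C(m)$ | $1$ |
| State-adaptive coded caching [12] | The same envelope | $1/2$ |
| Layered scheme | $C(m)$ | $\rho^*\in[\sqrt2-1,\,1/2]$ |

We need one property of the memory cost.

**Lemma 2.** *If $\eta\ge0$ and $v$ maximizes $\eta v-\mu(v)$, then $\mu(v)\le\eta v/2$. Moreover, $\mu(\lambda v)\le\lambda^2\mu(v)$ for all $0<\lambda\le1$ and $v\le v_{\max}$.*

*Proof.* Let $\mathbf c$ attain $\mu(v)$. Then $\mathbf c$ maximizes $\sum_t(\eta-\kappa_t)c_t$ over $\mathcal R$. Suppose $c_t>0$ with $t\ge1$. Replacing $U_t$ by $U_{t+1}$ makes $g_t$ zero and increases $g_{t-1}$ by
$$\frac1K\sum_{r=1}^tI(U_t;Z_r|U_{t+1},S)\ge\frac t{t+1}\,g_t,$$
where the inequality follows from degradedness. The other layer rates are unchanged. We may thus trade $c_t$ in layer $t$ for $tc_t/(t+1)$ in layer $t-1$. Optimality gives
$$\eta\ge(t+1)\kappa_t-t\kappa_{t-1}\ge2\kappa_t,$$
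and the first claim follows.

In particular, $v\mu'(v)\ge2\mu(v)$ wherever $\mu$ is differentiable. Since $\mu$ is convex and continuous, $\mu(v)/v^2$ is nondecreasing on $(0,v_{\max}]$. ∎

### A. State-Adaptive Coded Caching

A constant schedule has latency factor $1/2$. Any nonincreasing schedule that is not almost everywhere constant has a smaller one. Put $\bar v=R-m$. If $R<C(m)$, then for small $\delta>0$ we may use $\bar v+\delta$ on $[0,1/2]$ and $\bar v-\delta$ afterwards.

Now let $R=C(m)$. If $m=0$ or $\bar v=v_{\max}$, every schedule satisfies $v\le\bar v$ almost everywhere and is therefore constant. Otherwise $\mu(\bar v)=m>0$, and $\mu$ has a subgradient $\eta>0$ at $\bar v$. Put
$$\Omega:=\eta\bar v-m=\max_v\{\eta v-\mu(v)\}.$$
By (5), every schedule satisfies $\int(\eta v-\mu(v))\ge\Omega$. So almost all its values are maximizers. A nonconstant schedule therefore exists exactly when $\mu$ is affine around $\bar v$.

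By Lemma 2, all maximizers lie in $[\Omega/\eta,2\Omega/\eta]$. With $u_0=\sqrt2-1$, this gives
$$\int_0^1(u-u_0)v(u)\,du\ge\frac\Omega\eta\Big(-u_0^2+\frac{(1-u_0)^2}2\Big)=0.$$

**Corollary 1.** *Under the assumptions of Theorem 2, $\rho^*<1/2$ whenever $m<R<C(m)$. At $R=C(m)$,*
$$\sqrt2-1\le\rho^*\le\tfrac12,$$
*and $\rho^*<1/2$ if and only if $\mu$ is finite and affine on a neighborhood of $R-m$.*

Section VI shows that both endpoints occur for every $K$.

### B. Schemes with Arbitrary Placement

Let $D\ge K(K+1)/2$, allow any placement, and let $\mathbf d$ be uniform over vectors with distinct entries. Independently draw a uniform ordered list of $L\le K$ distinct receivers. Write $V_{(a)},W_{(a)},Y_{(a)}$ for the cache, demanded file, and output of its $a$-th member.

We use [4, Lemma 3], with $L$ users and parameters $s=L$, $\alpha=\ell=1$. It states that, for $D\ge L(L+1)/2$ and any placement, averaging over the orderings of users and files gives
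$$\mathbb E\sum_{a=1}^LI\big(W_{(a)};V_{(\le a)}\,\big|\,W_{(<a)}\big)\le\frac{L(L+1)}2\,nm.\tag{16}$$

Put $r_0=\lceil K/L\rceil$. Given the list and $(\mathbf d,S^n)$, independence of the files yields
$$\begin{aligned}
I(W_{(a)};V_{(a)},Y_{(a)}^i)\le{}&I(W_{(a)};V_{(\le a)}|W_{(<a)})+I(W_{(a)};Z_{r_0}^i|V_{(\le a)},W_{(<a)})\\
&+I(W_{(a)};Y_{(a)}^i|V_{(a)},Z_{r_0}^i).
\end{aligned}$$
Write $I_{r,j}=I(X_j;Z_{r,j}|\mathbf d,S^n)$. After averaging, the second terms sum over $a$ to at most $\sum_{j\le i}I_{r_0,j}$. Each third term is at most $\sum_{j\le i}I(X_j;Y_{(a),j}|Z_{r_0,j})$, whose average is
$$\frac1K\sum_{j\le i}\sum_{r<r_0}(I_{r,j}-I_{r_0,j}).$$
Summing over $a$ and dividing by $L$, the contribution of time $j$ is
$$\frac1K\Big[\sum_{r<r_0}I_{r,j}+\Big(\frac KL-r_0+1\Big)I_{r_0,j}\Big]\le\gamma(K/L),$$
because $I_{r,j}\le I(X_j;Z_{r,j}|S_j)$. By (8) and (16), the function $e^*(\theta):=\limsup\bar N(\lfloor\theta n\rfloor)/n$ satisfies
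$$e^*(\theta)\le\frac{L+1}2\,m+\theta\,\gamma(K/L).\tag{17}$$

Fix $\theta>0$ with $e:=e^*(\theta)>m$. Put $q=m/e$ and $t=\lfloor Kq\rfloor$. We choose $L$ as in [4]. If $q\le1/K$, then $L=K$ gives
$$2\theta\gamma(t+1)\ge e\,(2-(K+1)q)\ge e-m.$$
Otherwise take $L=\lfloor1/q\rfloor$. Remark 1 gives $\gamma(t+1)\ge\gamma(Kq)\ge Lq\,\gamma(K/L)$, so
$$2\theta\gamma(t+1)\ge eLq\,(2-(L+1)q)=e\big[1-q+(1-Lq)((L+1)q-1)\big]\ge e-m.$$
Since $\kappa_t\le q/(1-q)$, (7) gives in both cases
$$\mu\Big(\frac{e^*(\theta)-m}{2\theta}\Big)\le\frac m{2\theta}.\tag{18}$$

Let $\Delta=R-m$, and let $\theta_0$ be the smallest positive number with $\mu(\Delta/(2\theta_0))\le m/(2\theta_0)$. It exists by lower semicontinuity, and (18) at $\theta=1$ shows $\theta_0\le1$. Using speed $\Delta/(2\theta_0)$ until time $\theta_0$ and then stopping is a schedule for $(m/2,R/2)$ with latency factor $\theta_0/2$.

Suppose $e^*(\theta)-m=\lambda\Delta$ with $0<\lambda\le1$. By (18) and Lemma 2, the number $\theta/\lambda^2$ satisfies the inequality defining $\theta_0$. Hence $\lambda\le\sqrt{\theta/\theta_0}$, and Fatou's lemma gives
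$$\bar\rho\ge\int_0^{\theta_0}\Big(1-\sqrt{\theta/\theta_0}\Big)\,d\theta=\frac{\theta_0}3.$$

**Theorem 4 (arbitrary placement).** *On the channels of Theorem 2, let $D\ge K(K+1)/2$. If $(M,R,\rho)$ is achievable with any placement, then the layered scheme achieves $(M/2,R/2,3\rho/2)$.*

Equivalently, with the same files and caches, the layered scheme asymptotically needs at most twice the delivery time and three times the average delay of any given scheme. We do not determine the exact region for coded placement or for $D<K$.

## VI. On–Off Channels

Let the input be binary. With probability $p\in(0,1]$, the state is such that all receivers observe the input. Otherwise one uniformly chosen receiver observes it, and the others see an erasure.

Let $\lambda_t$ and $\lambda'_t$ be the average values of $I(U_t;X|U_{t+1},S=s)$ in the two kinds of state. By the chain rule, each of these sequences sums to at most one. All such nonnegative sequences are obtained by choosing single layers and time sharing. Thus $\mathcal R$ consists of the vectors
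$$c_t=\frac1K\big[p(t+1)\lambda_t+(1-p)\lambda'_t\big].$$
For such a vector, $\sum_tc_t\le\frac1K+\frac pK\sum_tt\lambda_t$. Also $(t+1)\kappa_t\ge2t/(K-1)$, with strict inequality for $t\ge2$. Therefore
$$\mu(v)\ge\frac2{K-1}\Big(v-\frac1K\Big)^+.$$
Equality holds for $v\le(1+p)/K$, by using layer $0$ in the single-receiver states and layers $0$ and $1$ in the common state. The inequality is strict for larger $v$, which requires some $\lambda_t>0$ with $t\ge2$.

Let $D\ge K$ and $m=\frac{2pa}{K(K-1)}$ with $0<a<1$. Then $C(m)-m=(1+pa)/K$. By Section V-A, every schedule at this rate takes its values in $[1/K,(1+p)/K]$ almost everywhere. The best one uses the larger speed on $[0,a]$ and the smaller speed afterwards. Hence
$$C(m)=\frac1K+\frac{K+1}2\,m,\qquad \rho^*=\frac{1+pa^2}{2(1+pa)}<\frac12.$$

For state-adaptive coded caching, $\gamma(t+1)=(1+pt)/K$. The slope from the first corner point to the $t$-th, as a function of $m$, is $(1+Kp)/(1+pt)$. At the same memory, [12, Theorem 1] therefore gives
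$$R=\frac1K+\frac{1+Kp}{1+p}\,m,\qquad \rho=\frac12.$$

For every $p<1$, the layered scheme is strictly better in both rate and latency. For example, $K=2$ and $p=a=1/2$ give $(R,\rho)=(7/8,9/20)$ in place of $(5/6,1/2)$. For $p=1/K$, the rate gained from caching, $R-1/K$, is larger by the factor $(K+1)^2/(4K)$.

Finally, $p=1$ and $a=\sqrt2-1$ give $\rho^*=\sqrt2-1$, while $m=0$ gives $\rho^*=1/2$. The bounds of Corollary 1 are therefore sharp for every $K$.
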